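# A Short Convergence Proof for Cubic Regularization with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou, Liang and Lan added a momentum step to the cubic regularized Newton method and proved that the resulting algorithm, CRm, reaches an $\epsilon$-second-order stationary point of a nonconvex function in $O(\epsilon^{-3/2})$ iterations. Their proof rests on a semidefinite optimality condition for the cubic subproblem and carries an eigenvalue bound across both the cubic step and the momentum step. We give a self-contained proof that needs neither this condition nor any eigenvalue perturbation. Evaluating the cubic model at one test point yields a single inequality that controls both the negative curvature and the step length. The proof also shows that one of the three caps on the momentum parameter is unnecessary for this theorem.

## 1 INTRODUCTION

Nonconvex objectives in machine learning often have many saddle points, so a small gradient is a weak certificate for a solution. Cubic regularization (CR) uses the Hessian to obtain a stronger one.

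To be precise, consider minimizing a smooth, possibly nonconvex function $f:\mathbb R^d\to\mathbb R$. At an iterate $\mathbf x_k$, CR moves by a global minimizer of the model

$$
m_k(\mathbf s)\triangleq \nabla f(\mathbf x_k)^\top \mathbf s+\frac12\mathbf s^\top\nabla^2 f(\mathbf x_k)\mathbf s+\frac M6\|\mathbf s\|^3 .
$$

The goal is an *$\epsilon$-second-order stationary point*, that is, a point $\mathbf x$ with

$$
\|\nabla f(\mathbf x)\|\leqslant\epsilon
\qquad\text{and}\qquad
\lambda_{\min}\big(\nabla^2 f(\mathbf x)\big)\geqslant-\sqrt\epsilon. \tag{1}
$$

Nesterov and Polyak (2006) showed that CR finds such a point in $O(\epsilon^{-3/2})$ iterations. The main theorem of Wang et al. (2018, Theorem 1) gives the same guarantee for CRm, in which each cubic step is followed by an extrapolation. Both analyses depend on the fact that a global minimizer $\mathbf s$ of $m_k$ satisfies

$$
\nabla^2 f(\mathbf x_k)+\frac M2\|\mathbf s\|\,\mathbf I\succcurlyeq 0. \tag{2}
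$$

They use (2) to certify the curvature at the point where an iteration *ends*, and that point is moved by momentum. We instead bound the curvature at the point where an iteration *starts*. The model contains the exact Hessian there, so no eigenvalue has to be compared between two points.

### 1.1 OUR CONTRIBUTIONS

- We prove the global convergence theorem for CRm, for the same algorithm and parameter range and with no additional assumption. The only lemma is Taylor's estimate, whose proof is included. The only facts used about the subproblem are that its minimizer has zero gradient and is no worse than one explicit point.

- The proof gives slightly more than the original statement. It bounds the total number of iterates that violate (1), and it does not need the momentum parameter to be capped by the step length.

- Our constant depends on the same five parameters as the original one. One further identity makes it at most four times the original for all parameter values, and of smaller order when the initial function gap is large.

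### 1.2 RELATED WORKS

**Analyses of CR:** The method goes back to Griewank (1981), and its standard complexity analysis to Nesterov and Polyak (2006), where (2) is Proposition 1. The concise analysis of Cartis et al. (2020) replaces (2) by a local second-order condition on the model. It still differentiates the regularizer twice and transfers an eigenvalue bound to the trial point. This paper uses no second-order optimality condition.

**Descent along an eigenvector:** Our test point is borrowed. Comparing a step with a multiple of a leftmost eigenvector is the eigenpoint device of trust-region methods (Conn et al., 2000). Cartis et al. (2012) used it with cubic models to count iterations with negative curvature, and theirs is the closest argument to ours; see also Xu et al. (2017). Keeping the whole telescoped sum is also standard (see Gratton et al., 2024). This paper observes that the eigenpoint device removes momentum from the curvature analysis of CRm, while the margin in the regularization parameter bounds the step length in the same inequality.

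**CR with momentum:** Wang et al. (2018) introduced CRm. Gao and Ng (2022) analyzed an adaptive variant along the same lines, again importing the Nesterov–Polyak estimates and moving the Hessian bound across the extrapolation. These are the only proofs we know for schemes of this kind. The gradient part of our proof follows Wang et al., with their bound on the momentum direction shortened to a one-line induction.

## 2 CRm: CUBIC REGULARIZATION WITH MOMENTUM

We recall the algorithm of Wang et al. Here $L_2$ is the Lipschitz constant of the Hessian.

> **Algorithm 1** (CRm)
>
> **Input:** $\mathbf x_0=\mathbf y_0\in\mathbb R^d$, $\;0\leqslant\rho<1$, $\;M>L_2$.
>
> **For** $k=0,1,\dots$
>
> **Cubic step:**
> $$\mathbf s_{k+1}\in\operatorname*{argmin}_{\mathbf s\in\mathbb R^d} m_k(\mathbf s),\qquad \mathbf y_{k+1}=\mathbf x_k+\mathbf s_{k+1}.$$
>
> **Momentum step:**
> $$\beta_{k+1}=\min\{\rho,\ \|\nabla f(\mathbf y_{k+1})\|,\ \|\mathbf s_{k+1}\|\},\qquad \mathbf v_{k+1}=\mathbf y_{k+1}+\beta_{k+1}(\mathbf y_{k+1}-\mathbf y_k).$$
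>
> **Monotone step:**
> $$\mathbf x_{k+1}\in\operatorname*{argmin}_{\mathbf x\in\{\mathbf y_{k+1},\mathbf v_{k+1}\}} f(\mathbf x).$$

The model is continuous and coercive, so it has a minimizer. Ties may be broken arbitrarily. The condition $\rho\geqslant0$ is implicit in the original paper.

## 3 CONVERGENCE ANALYSIS OF CRm

We first state the convergence theorem and then compare its constant with the original one. Complete proofs are in the supplementary materials below.

### 3.1 GLOBAL CONVERGENCE OF CRm

**Assumption 1.** *The function $f$ is twice continuously differentiable, and:*

1. *$f^\star\triangleq\inf_{\mathbf x} f(\mathbf x)$ is finite;*
2. *$\nabla f$ is $L_1$-Lipschitz and $\nabla^2 f$ is $L_2$-Lipschitz.*

Wang et al. also assume bounded sublevel sets, which neither their proof of this theorem nor ours uses. We write

$$
\Delta\triangleq f(\mathbf x_0)-f^\star,\qquad
\lambda_k\triangleq\max\big\{0,\,-\lambda_{\min}\big(\nabla^2 f(\mathbf x_k)\big)\big\}.
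$$

**Theorem 1** (Global convergence rate). *Under Assumption 1, the iterates of CRm satisfy*

$$
\sum_{k=1}^{\infty}\Big(\|\nabla f(\mathbf x_k)\|^{3/2}+\lambda_k^3\Big)\leqslant C, \tag{3}
$$

*where $C$ is given in (9) and depends only on $L_1,L_2,M,\rho$ and $\Delta$. In particular, for every $\epsilon>0$ and every positive integer*

$$
K\geqslant \frac{C}{\epsilon^{3/2}},
$$

*one of $\mathbf x_1,\dots,\mathbf x_K$ is an $\epsilon$-second-order stationary point.*

The second assertion is the theorem of Wang et al., who state it for $\epsilon\leqslant1$. The first shows in addition that at most $C/\epsilon^{3/2}$ indices $k\geqslant1$ violate (1) over the entire run.

The table lists what each proof uses besides Taylor's estimate and telescoping. NP stands for Nesterov and Polyak (2006).

| Ingredient | Wang et al. | Proof of Theorem 1 |
|---|---|---|
| Semidefinite condition (2) | used through the NP lemmas | not needed |
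| Model decrease of $\frac M{12}\lVert\mathbf s_{k+1}\rVert^3$ | cited (NP, Lemma 4) | not needed |
| Eigenvalue bound at $\mathbf y_{k+1}$ | cited (NP, Lemma 5) | not needed |
| Transfer of that bound to $\mathbf x_{k+1}$ | Weyl's inequality and $\beta_{k+1}\leqslant\lVert\mathbf s_{k+1}\rVert$ | not needed |
| Model value at a test point | not used | one line |
| Bound on $\lVert\mathbf y_{k+1}-\mathbf y_k\rVert$ | unrolled recursion | one-line induction |
| Gradient bound at $\mathbf x_{k+1}$ | cited at $\mathbf y_{k+1}$, then transferred | same estimate, proved in place |

About the momentum parameter, the proof uses only $0\leqslant\beta_k\leqslant\min\{\rho,\|\nabla f(\mathbf y_k)\|\}$. Theorem 1 therefore holds for every such choice.

### 3.2 SIZE OF THE CONSTANT

The constant (9) is expressed through a descent coefficient $\gamma$. The shortest proof takes $\gamma=(M-L_2)/6$. This is valid for every $M>L_2$, but gives a large constant when $M$ is close to $L_2$. The next result removes that loss, still without using (2).

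**Proposition 1.** *Theorem 1 also holds with $C$ computed from $\gamma=(3M-2L_2)/12$. For this choice $C\leqslant4C_0$, where $C_0$ is the constant in the proof of Wang et al.*

In the other direction, fix $L_1$, $L_2>0$, $M$ and $\rho$, and let $\Delta\to\infty$. Then (9) gives $C=O(\Delta^{3/2})$, whereas $C_0$, displayed in (10), has order $\Delta^2$.

## 4 CONCLUSION

The global guarantee for CRm follows from one descent inequality and one gradient estimate. Negative curvature at an iterate forces the next cubic step to decrease $f$, however that iterate was reached. Momentum therefore has to be controlled only in the gradient estimate. The local convergence and inexact Hessian theorems of Wang et al. are separate results and are not treated here.

---

# Supplementary Materials

## A Technical Lemma

We need only the usual Taylor estimates, which are proved in Appendix D.

**Lemma 2** (cf. Nesterov and Polyak, 2006, Lemma 1). *If $\nabla^2 f$ is $L_2$-Lipschitz, then for all $\mathbf x,\mathbf s\in\mathbb R^d$,*

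$$
\|\nabla f(\mathbf x+\mathbf s)-\nabla f(\mathbf x)-\nabla^2 f(\mathbf x)\mathbf s\|\leqslant\frac{L_2}2\|\mathbf s\|^2, \tag{4}
$$

$$
f(\mathbf x+\mathbf s)-f(\mathbf x)-\nabla f(\mathbf x)^\top\mathbf s-\frac12\mathbf s^\top\nabla^2 f(\mathbf x)\mathbf s\leqslant\frac{L_2}6\|\mathbf s\|^3. \tag{5}
$$

## B Global Convergence: Proof of Theorem 1

Set $\gamma\triangleq(M-L_2)/6>0$ and $D\triangleq(\Delta/\gamma)^{1/3}/(1-\rho)$.

We first bound the curvature and the step length together. Fix $k\geqslant0$. Let $\mathbf u$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2 f(\mathbf x_k)$, with its sign chosen so that $\nabla f(\mathbf x_k)^\top\mathbf u\leqslant0$. Then

$$
f(\mathbf x_{k+1})-f(\mathbf x_k)+\gamma\|\mathbf s_{k+1}\|^3
\overset{\text{(i)}}{\leqslant} m_k(\mathbf s_{k+1})
\overset{\text{(ii)}}{\leqslant} m_k\Big(\frac{2\lambda_k}{M}\mathbf u\Big)
\overset{\text{(iii)}}{\leqslant} -\frac{2\lambda_k^3}{M^2}+\frac{4\lambda_k^3}{3M^2}
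=-\frac{2\lambda_k^3}{3M^2}, \tag{6}
$$

where (i) combines $f(\mathbf x_{k+1})\leqslant f(\mathbf y_{k+1})$ with (5), (ii) holds because $\mathbf s_{k+1}$ minimizes $m_k$, and (iii) drops the nonpositive linear term. If $\lambda_k=0$, the test point is $\mathbf 0$ and (iii) is trivial. Summing (6) over $k$ and using $f\geqslant f^\star$ gives

$$
\sum_{k\geqslant0}\lambda_k^3\leqslant\frac{3M^2\Delta}{2},
\qquad
\sum_{k\geqslant1}\|\mathbf s_k\|^3\leqslant\frac{\Delta}{\gamma}. \tag{7}
$$

Next, we bound the gradient. By (7), every $\mathbf s_k$ has norm at most $(1-\rho)D$. For $k\geqslant1$ we have $\mathbf x_k\in\{\mathbf y_k,\mathbf v_k\}$, so $\|\mathbf x_k-\mathbf y_k\|\leqslant\beta_k\|\mathbf y_k-\mathbf y_{k-1}\|$. It follows that $\|\mathbf y_k-\mathbf y_{k-1}\|\leqslant D$ for all $k\geqslant1$. Indeed, $\mathbf y_1-\mathbf y_0=\mathbf s_1$, and inductively

$$
\|\mathbf y_{k+1}-\mathbf y_k\|\leqslant\|\mathbf s_{k+1}\|+\|\mathbf x_k-\mathbf y_k\|\leqslant(1-\rho)D+\rho D=D.
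$$

Hence, for $k\geqslant1$,

$$
\|\nabla f(\mathbf x_k)\|
\overset{\text{(i)}}{\leqslant}\|\nabla f(\mathbf y_k)\|+L_1\beta_kD
\overset{\text{(ii)}}{\leqslant}(1+L_1D)\|\nabla f(\mathbf y_k)\|
\overset{\text{(iii)}}{\leqslant}(1+L_1D)\frac{L_2+M}{2}\|\mathbf s_k\|^2, \tag{8}
$$

where (i) uses the Lipschitz continuity of $\nabla f$, (ii) uses $\beta_k\leqslant\|\nabla f(\mathbf y_k)\|$, and (iii) combines (4) with the equation $\nabla m_{k-1}(\mathbf s_k)=\mathbf 0$, which reads

$$
\nabla f(\mathbf x_{k-1})+\nabla^2 f(\mathbf x_{k-1})\mathbf s_k=-\frac M2\|\mathbf s_k\|\mathbf s_k .
$$

Raising (8) to the power $3/2$ and applying (7) proves (3) with

$$
C\triangleq\frac{\Delta}{\gamma}\left(\frac{(L_2+M)(1+L_1D)}{2}\right)^{3/2}+\frac{3M^2\Delta}{2}. \tag{9}
$$

Finally, if $K\geqslant C/\epsilon^{3/2}$, then one of the first $K$ terms of (3) is at most $C/K\leqslant\epsilon^{3/2}$. At that index, $\|\nabla f(\mathbf x_k)\|\leqslant\epsilon$ and $\lambda_k\leqslant\sqrt\epsilon$, which is (1). $\qquad\blacksquare$

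## C Size of the Constant: Proof of Proposition 1

Write $\mathbf s=\mathbf s_{k+1}$. The inequality $m_k(\mathbf s)\leqslant m_k(-\mathbf s)$ says that $\nabla f(\mathbf x_k)^\top\mathbf s\leqslant0$. Since $\nabla m_k(\mathbf s)=\mathbf 0$,

$$
m_k(\mathbf s)=m_k(\mathbf s)-\frac12\nabla m_k(\mathbf s)^\top\mathbf s
=\frac12\nabla f(\mathbf x_k)^\top\mathbf s-\frac M{12}\|\mathbf s\|^3
\leqslant-\frac M{12}\|\mathbf s\|^3 .
$$

This is the model decrease of Nesterov and Polyak, obtained here by a folklore sign flip in place of (2). Inserting it in step (i) of (6) gives

$$
f(\mathbf x_k)-f(\mathbf x_{k+1})\geqslant\Big(\frac{M-L_2}6+\frac M{12}\Big)\|\mathbf s\|^3=\frac{3M-2L_2}{12}\|\mathbf s\|^3 .
$$

So the second bound in (7) holds with $\gamma=(3M-2L_2)/12$. The first bound does not involve $\gamma$. The rest of Appendix B uses $\gamma$ only through (7) and the definition of $D$, so it applies unchanged.

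With this $\gamma$ and the corresponding $D$, the constant of Wang et al. is

$$
C_0=\frac\Delta\gamma\max\left\{\left(\frac{(L_2+M)(1+L_1D)}2\right)^{3/2},\ \Big(\frac M2+L_2+L_2D\Big)^3\right\}. \tag{10}
$$

The first term of (9) is thus at most $C_0$. Since $\gamma\leqslant M/4$, we also have $C_0\geqslant(4\Delta/M)(M/2)^3=M^2\Delta/2$, so the second term of (9) is at most $3C_0$. Therefore $C\leqslant4C_0$. $\qquad\blacksquare$

## D Proof of the Technical Lemma

For $t\in[0,1]$, let

$$
\mathbf e(t)\triangleq\nabla f(\mathbf x+t\mathbf s)-\nabla f(\mathbf x)-t\nabla^2 f(\mathbf x)\mathbf s
=\int_0^t\big(\nabla^2 f(\mathbf x+\tau\mathbf s)-\nabla^2 f(\mathbf x)\big)\mathbf s\,d\tau .
$$

The Lipschitz condition gives $\|\mathbf e(t)\|\leqslant L_2t^2\|\mathbf s\|^2/2$, and the case $t=1$ is (4). The left side of (5) equals $\int_0^1\mathbf e(t)^\top\mathbf s\,dt$, which is at most $L_2\|\mathbf s\|^3/6$. $\qquad\blacksquare$
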